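# Interior-Point Methods: An Average-Case Iteration Bound Independent of the Number of Constraints, for Data Uniform on the Sphere

Claude

*Autonomous unpublished manuscript*

We study linear programs $\max\{v^Tx \mid a_1^Tx\le1,\dots,a_m^Tx\le 1\}$ whose data are independent and uniform on the unit sphere of $\mathbb R^n$. For this model and $m\gg n$, Huhn and Borgwardt bounded the average number of interior-point iterations by $O(m\sqrt n)$ in phase I and by $O(\sqrt m\ln m)$ in phase II. For fixed $\varepsilon>0$, $n\ge3$ and $m\ge(2+\varepsilon)n$, we give an algorithm that solves the problem exactly, in real arithmetic, with $O((\ln n)^{C_0})$ iterations on average. Here $C_0$ is an absolute constant, and the bound does not depend on $m$. The algorithm follows the central path of a truncated logarithmic barrier. Classical methods serve as safeguards for small $n$ and for a set of instances of probability $O(n^{-3})$.

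*Key Words:* Linear Programming, Interior-Point Methods, Probabilistic Analysis, Rotation-Symmetry Model

## 1. PREFACE

In practice, the iteration count of an interior-point method (IPM) grows very slowly with the size of the problem. The classical guarantees instead contain the factor $\sqrt m$, where $m$ is the number of constraints. Probabilistic analysis has removed the encoding length from these guarantees, but it has kept that factor. This applies to the work of Ye [23] and Anstreicher et al. [2], and to the smoothed analyses in [8, 19]. Dedieu, Malajovich and Shub [7] bounded the average curvature of the central path independently of $m$, but this does not give an iteration bound.

Our starting point is the paper of Huhn and Borgwardt [11], where the data are uniform on the unit sphere of $\mathbb R^n$. Their phase I needs $O(m\sqrt n)$ iterations on average if $m\ge5n-1$ (Theorem 2.5). Their phase II needs $O(\sqrt m(n|\ln q|+\ln m))$ iterations on average, conditional on the optimum having norm at most $1/q$ (Theorem 3.3). Both estimates use the worst-case progress of each step. The authors name the dependence between successive iterations as the obstacle to going further.

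Worst-case theory has advanced since then. Lee and Sidford [14] need $\sqrt n(\ln m)^{O(1)}$ linear systems per digit of accuracy. To our knowledge this is the best published rate for an IPM in the present model as well. Jiang, Kyng and Zöcklein [12] take only logarithmically many long steps, but each recentering consists of polynomially many coordinate updates. Strongly polynomial algorithms with large exponents have recently been announced; see [15] and the work of OpenAI cited there. Outside the theory of IPMs, Alon and Megiddo [1] obtain constant parallel time for fixed $n$, with a constant that grows polynomially in $n$.

We avoid the dependence between iterations by studying the path itself. Our barrier ignores constraints with a large slack, in the spirit of constraint reduction [20]. We recenter by extending the barrier quadratically, a device taken from Liu and Sidford [16]. The iteration count is then governed by the largest relative speed of a slack along the path. The new part of the paper is an estimate of that speed which is uniform in $m$. It uses a change of variables of Kac–Rice type [3] and the leave-one-out idea known from high-dimensional regression [9].

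Section 2 presents the barrier method and bounds its effort by the length of the path. Section 3 estimates the average length. Section 4 treats termination and proves the main result, Theorem 4.1.

That theorem covers $n\ge3$ and $m\ge(2+\varepsilon)n$, which includes the range $m\ge5n-1$ of [11]. It bounds the average number of iterations for the entire solution process by $O((\ln n)^{C_0})$, without conditioning on the optimum. **The dependence on $m$ disappears, including logarithmic factors, and the dependence on $n$ is polylogarithmic.** All inner steps and all safeguards are included in the count.

## 2. A METHOD WITH A TRUNCATED BARRIER FUNCTION

### 2.1. Mathematical Introduction

#### 2.1.1. Notation and Stochastic Model

We consider

$$\text{maximize } v^Tx\quad\text{subject to}\quad a_1^Tx\le1,\ \dots,\ a_m^Tx\le1. \tag{P}$$

The *rows* $a_i$ and the vector $v$ are independent and uniform on the unit sphere of $\mathbb R^n$. As in [11], we call this model the *uni*-RSM. We write $X$ for the feasible region and $s_i(x)=1-a_i^Tx$ for the slacks. If $x^*$ is optimal, the *gap* of $x$ is $v^T(x^*-x)$. Events of probability zero are ignored.

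Arithmetic is exact. An *iteration* consists of $O(1)$ linear systems of order $n$ and $O(1)$ multiplications by the constraint matrix or its transpose. In the barrier method the system matrix is a weighted normal matrix, plus a multiple of the identity and a term of rank one.

Fix $\varepsilon\in(0,1]$, assume $n\ge3$ and $m\ge(2+\varepsilon)n$, and put

$$L=\ln n,\qquad \mu=m^{2/(n-1)}.$$

The letters $c,C$ denote positive constants depending only on $\varepsilon$. We write $F\lesssim G$ if $F\le CL^pG$ with an absolute constant $p$, and $F\asymp G$ if this holds in both directions. For symmetric matrices we use the semidefinite order. A quantity is *negligible* if it is $O(n^{-j})$ for every fixed $j$. **All these estimates are uniform in $m$.** From Lemma 2.1 to the end of Section 3 we assume that $n\ge n_0(\varepsilon)$ is large.

Let $Q(h)$ be the probability that the first coordinate of a row exceeds $h$. We use three known facts.

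**(F1)** (Wendel [22]) The probability that $k$ rows lie in a common open half-space through the origin is $P(\mathrm{Bin}(k-1,\frac12)<n)$. Apply this to all subsets of size $\lceil(1-c)m\rceil$ with $c$ small. With probability at least $1-Ce^{-cm}$, the region $X$ is bounded and every $x$ satisfies $a_i^Tx\le0$ for at least $cm$ rows.

**(F2)** (Campi and Garatti [5]) Consider a uniquely solvable convex program with a linear objective, $n$ variables and $m$ independent, identically distributed constraints. The chance that a fresh constraint cuts off its solution exceeds $p$ with probability at most $P(\mathrm{Bin}(m,p)<n)$. Applied to (P) with the fixed additional constraint $\|x\|\le2r$, where $r>1$, this gives

$$P\big(\text{(P) has no optimum of norm}\le r\big)\le P\big(\mathrm{Bin}(m,Q(1/r))<n\big).$$

**(F3)** (Borgwardt [4]) The projection of $X$ onto an independent, uniformly random plane has at most $Cn^2\sqrt\mu$ vertices on average.

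#### 2.1.2. Spherical Caps and the Choice of Parameters

One coordinate of a row has density $c_n(1-h^2)^{(n-3)/2}$, where $c_n=\Theta(\sqrt n)$. A substitution gives, for $0\le h\le 1$,

$$Q(h)=\frac{c_n}2(1-h^2)^{\frac{n-1}2}\int_0^1\frac{u^{(n-3)/2}\,du}{\sqrt{1-u+uh^2}}.$$

The integral decreases in $h$, while its product with $h$ increases. Hence, for $0<h'\le h<1$,

$$\frac{c_n}{n-1}\le\frac{Q(h)}{(1-h^2)^{\frac{n-1}2}}\le\min\Big\{\frac12,\frac{c_n}{(n-1)h}\Big\},\qquad \frac{Q(h')}{Q(h)}\le\frac h{h'}\Big(\frac{1-h'^2}{1-h^2}\Big)^{\frac{n-1}2}. \tag{1}$$

Define $r_0,r_1>1$ and $\beta,R,\nu$ by

$$m(1-r_0^{-2})^{\frac{n-1}2}=e^{-L^2},\qquad mQ(1/r_1)=(1+\tfrac\varepsilon4)n,$$

$$\beta=\frac n{r_0^2-1},\qquad R^2=r_1^2\Big(1+\frac1\beta\Big),\qquad \nu=nL^2.$$

These numbers depend only on $m,n,\varepsilon$. The path will run between the radii $r_0$ and $R$, and the relevant slacks will be at most of order $1/\beta$.

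**LEMMA 2.1.** *Let $r=\|x\|\in[r_0,R]$. Let $\lambda_x$ be $m$ times the density of the slack $s=1-a^Tx$ of a random row.*

1. *We have $\beta\ge\max\{2L^2,\mu\}$, $\ r_0\le r_1\le R\le C\sqrt n$, $\ R\lesssim r_0$, $\ R^2-r_0^2\lesssim R^2/\beta$ and $n/\beta\le r^2-1\lesssim n/\beta$.*
2. *We have $mP(s\le3/\beta)\le Cn$ and $mP(s\le1/\beta)\lesssim\lambda_x(0)/\beta$. On $[0,3/\beta]$, $\ \lambda_x(0)\le\lambda_x(s)\le e^3\lambda_x(0)\le Cn\beta$.*

*Proof. Part 1:* Explicitly, $\beta=n\big((me^{L^2})^{2/(n-1)}-1\big)$. This is at least $2L^2$ and at least $n(\mu-1)$, hence at least $\mu$. From (1) we get $r_0\le r_1$. The inequalities $\frac12-c_n/r_1\le Q(1/r_1)\le\frac12-\frac\varepsilon{12}$ give $r_1\le C\sqrt n$.

The lower bound in (1) yields

$$1-r_1^{-2}\le(Cn^{3/2}e^{L^2})^{\frac2{n-1}}(1-r_0^{-2})\le(1+8L^2/n)(1-r_0^{-2}).$$

Equivalently, $r_1^2-r_0^2\le8L^2r_1^2/\beta$. If $\beta\ge16L^2$, then $r_1^2\le2r_0^2$. Otherwise $r_0^2\ge n/(16L^2)$. In both cases $R\lesssim r_0$, and the remaining claims follow.

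*Part 2:* The density $\lambda_x(s)$ is proportional to $(r^2-1+2s-s^2)^{(n-3)/2}$. Since $r^2-1\ge n/\beta$, it grows by a factor of at most $e^3$ on $[0,3/\beta]$. The last estimate in (1), with $h=1/r_1$ and $h'=(1-4/\beta)h$, gives $mP(s\le3/\beta)\le Cn$. Hence $\lambda_x(0)\le Cn\beta$. Finally, (1) at $h=(1-1/\beta)/r$ gives

$$mP(s\le1/\beta)\le C\lambda_x(1/\beta)\,\frac{r^2-1+2/\beta}{n}\lesssim\frac{\lambda_x(0)}\beta.\qquad ∎$$

#### 2.1.3. Barrier Function and Central Path

Let $\psi(s)=\beta s-1-\ln(\beta s)$ for $0<s\le1/\beta$, and $\psi(s)=0$ for larger $s$. On the interior of $X\cap\{\|x\|\le R\}$ define

$$\Phi(x)=\nu B(x)+\sum_{i=1}^m\psi(s_i(x)),\qquad B(x)=-\ln(R^2-\|x\|^2).$$

A row is *near* if its slack is below $1/\beta$, and $N$ denotes the number of near rows. With $y_i=\max\{1/s_i-\beta,0\}$, the gradient and the Hessian matrix are

$$\nabla\Phi=\nu\nabla B+\sum_iy_ia_i,\qquad H=\nu\nabla^2B+\sum_{i\text{ near}}s_i^{-2}a_ia_i^T .$$

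Write $\|\Delta\|_M^2=\Delta^TM\Delta$ and $\|\Delta\|_x=\|\Delta\|_{\nabla^2B(x)}$. The function $B$ is a self-concordant barrier with parameter 1 [18, Chapter 4]. Thus $|\nabla B(x)^T\Delta|\le\|\Delta\|_x$, and with $d=\|x'-x\|_x$,

$$\begin{gathered}(\nabla B(x')-\nabla B(x))^T(x'-x)\ge \frac{d^2}{1+d},\\ (1-d)^2\nabla^2B(x)\preceq\nabla^2B(x')\preceq(1-d)^{-2}\nabla^2B(x)\quad\text{if } d<1.\end{gathered} \tag{2}$$

The map $\nabla\Phi$ is a locally bi-Lipschitz bijection onto $\mathbb R^n$. The *central path* is defined by $\nabla\Phi(x(t))=tv$. Almost surely, for almost every $t$, no slack equals $1/\beta$. The derivative of the path with respect to $\ln t$ is then

$$z=H^{-1}\nabla\Phi .$$

For near rows put $\delta_i=a_i^Tz/s_i$ and $f_i=s_iy_i\in[0,1]$. The equation $z^THz=z^T\nabla\Phi$ reads

$$\nu\|z\|_x^2+\sum\delta_i^2=\nu\nabla B^Tz+\sum f_i\delta_i. \tag{3}$$

The Cauchy–Schwarz inequality then gives

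$$\nu\|z\|_x^2+\sum\delta_i^2\le\nu+N. \tag{4}$$

We follow the path from $t_0=2\nu r_0/(R^2-r_0^2)$ to $t_1=n^{28}\beta$. By Lemma 2.1, $Rt_0\asymp n\beta$ and $\ln(t_1/t_0)\le28L$. The *speed* and the *length* of the path are

$$V=\max\Big\{\frac{|a_i^Tz|}{s_i}\ \Big|\ s_i\le\frac2\beta\Big\},\qquad \mathcal L=\int_{t_0}^{t_1}V\,\frac{dt}t,$$

where an empty maximum is 0. Thus $V$ bounds the logarithmic derivative of every truncated slack $\bar s_i=\min\{s_i,2/\beta\}$.

#### 2.1.4. A Scaling That Removes the Number of Constraints

Write $\hat x=x/\|x\|$ and define

$$\Sigma_x=R^{-2}(\hat x\hat x^T+\beta^{-1}I),$$

$$\mathcal R=\{x\mid\|x\|\le R,\ v^Tx\ge r_0\},\qquad\mathcal S=\{x\mid\|x\|\ge r_0,\ R^2-\|x\|^2\ge R^2/(3\beta)\}.$$

**LEMMA 2.2.** *Let $r=\|x\|\in[r_0,R]$.*

1. *Condition a random row on having a given slack $s$ with $|s|\le3/\beta$. Then $\Sigma_x^{-1/2}a=\alpha\hat x+\varrho\omega$. Here $\alpha,\varrho\asymp1$ are determined by $r$ and $s$, and $\omega$ is uniform on the sphere of radius $\sqrt{n-1}$ in $x^\perp$.*
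2. *Every unit vector $a$ with slack $s\ge0$ satisfies $a^T\Sigma_x^{-1}a\lesssim n+\beta s$.*
3. *For $x\in\mathcal R$ we have $\Sigma_x\asymp\Sigma_v$. The diameter of $\mathcal R$ in the norm $\|\cdot\|_{\Sigma_v}$ is $\lesssim1/\beta$.*
4. *For $x\in\mathcal S$ we have $\nabla^2B(x)\asymp\beta^2\Sigma_x$ and $\|\Sigma_x^{-1/2}\nabla B(x)\|\le6\beta$.*

*Proof.* A row has component $(1-s)/r$ along $\hat x$. Its orthogonal component has squared norm $(r^2-1+2s-s^2)/r^2$. Parts 1 and 2 now follow from Lemma 2.1.

On $\mathcal R$ we have $\|\hat x-v\|^2\le2(1-r_0/R)\lesssim1/\beta$. The component of $x$ along $v$ varies by at most $R-r_0\lesssim R/\beta$. The orthogonal component has squared norm at most $R^2-r_0^2$. This proves part 3.

For part 4, differentiate $B$ and use $R^2/(3\beta)\le R^2-r^2\lesssim R^2/\beta$. ∎

### 2.2. Properties of Almost All Instances

**LEMMA 2.3.** *The following statements hold on an event $\mathcal E$ whose complement has negligible probability.*

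1. *All slacks at $r_0v$ exceed $2/\beta$.*
2. *For every $x\in\mathcal R$, at most $\nu$ rows have $0\le s_i(x)\le2/\beta$, and these rows satisfy $\sum a_ia_i^T\lesssim n\Sigma_v$.*
3. *Problem (P) has an optimum with $\|x^*\|\le r_1$.*
4. *For every $x$, at least $cm$ rows satisfy $a_i^Tx\le0$.*

*Proof.* By (1), part 1 fails with probability at most $(1+4/n)^{n/2}e^{-L^2}$. Parts 3 and 4 follow from (F2), Chernoff's bound and (F1).

For part 2, fix $v$. Choose a net in $\mathcal R$ of mesh $1/(n\beta)$ in the norm $\|\cdot\|_{\Sigma_v}$. By Lemma 2.2, $n^{2n}$ points suffice, and a row with $0\le s_i(x)\le2/\beta$ has $|s_i|\le3/\beta$ at the closest net point.

At a fixed net point, the number of rows with $|s_i|\le 3/\beta$ is binomial with mean at most $Cn$. It exceeds $\nu$ with probability at most $e^{-\nu}$. Given the slacks, the vectors $\omega_i$ of these rows are independent, isotropic in their hyperplane, and subgaussian. If there are at most $\nu$ of them, then $\|\sum\omega_i\omega_i^T\|\le C\nu$ with probability at least $1-2e^{-\nu}$ [21, Theorem 4.6.1]. Since $n^{2n}e^{-\nu}$ is negligible, part 2 follows. ∎

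**LEMMA 2.4.** *On $\mathcal E$ we have $x(t_0)=r_0v$, and $\|x(t)\|<r_0$ for $t<t_0$. For $t\ge t_0$, the point $x(t)$ lies in $\mathcal R\cap\mathcal S$ and has gap at most $2\nu/t$. Moreover, $\|z\|_x\le\sqrt2$ and $V\le n$ there.*

*Proof.* No row is near on the segment from 0 to $r_0v$, so this segment is the path up to $t_0$. Since $v^Tx(t)$ increases with $t$, the path then stays in $\mathcal R$, and $N\le\nu$.

Multiply $\nabla\Phi(x)=tv$ by $x^*-x$. Using $2x^T(x^*-x)\le\|x^*\|^2-\|x\|^2$ and $y_ia_i^T(x^*-x)\le f_i$, we obtain

$$0\le t\,v^T(x^*-x)\le N+\nu\Big(1-\frac{R^2-\|x^*\|^2}{R^2-\|x\|^2}\Big).$$

This bounds the gap. It also gives $R^2-\|x\|^2\ge\frac12(R^2-r_1^2)\ge R^2/(3\beta)$.

From (4) we get $\|z\|_x\le\sqrt2$ and $|\delta_i|\le\sqrt{2\nu}$. For slacks in $[1/\beta,2/\beta]$, Lemma 2.2 gives $|a_i^Tz|/s_i\lesssim\sqrt n$. ∎

### 2.3. Algorithm and Complexity Analysis

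The starting point $r_0v$ is explicit, so no phase I is needed. At a current point $x$, with $s_i=s_i(x)$, put

$$J=\Big\{i\ \Big|\ s_i\le\frac3{2\beta}\Big\},\qquad M=\nu\nabla^2B(x)+\sum_{i\in J}s_i^{-2}a_ia_i^T.$$

For $i\in J$ let $\psi_i$ be the $C^1$ function on $\mathbb R$ that equals $\psi$ on $[s_i/2,2s_i]$ and has second derivative $s_i^{-2}$ outside this interval. Define

$$\widetilde\Phi(x')=\nu B(x')+\sum_{i\in J}\psi_i(s_i(x')).$$

Below, $p_0$ is a sufficiently large absolute constant.

**ALGORITHM 1 (BARRIER METHOD).**

1. Set $x:=r_0v$ and $t:=t_0$. If some slack is at most $2/\beta$, report failure.
2. If $t=t_1$, return $x$. Otherwise form $M$ and $\widetilde\Phi$ at $x$.
3. For $h=\frac1{20},\frac1{40},\dots$, as long as $h\ge\frac1{20n}$, make the following trial.
   - Set $t':=\min\{te^h,t_1\}$ and $x':=x$.
   - Repeat $\lceil L^{p_0}\rceil$ times: $x':=x'-\frac14M^{-1}(\nabla\widetilde\Phi(x')-t'v)$. Abandon the trial if $\|x'\|\ge R$.
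   - If $x'$ is in the domain of $\Phi$ and $\|\nabla\Phi(x')-t'v\|_{\nabla^2B(x')^{-1}}\le n^{-30}$, accept $(x,t):=(x',t')$ and go to line 2.
4. Report failure.

Every update of $x'$ counts as an iteration.

**THEOREM 2.1** (Complexity and Correctness of ALGORITHM 1).

1. *On every input the method stops after $\lesssim n$ iterations.*
2. *Suppose that $\mathcal E$ holds and that all slacks of $x(t)$, $t_0\le t\le t_1$, are at least $n^{-28}/\beta$. Then the method returns a feasible point of gap $\lesssim n^{-27}/\beta$ after $\lesssim1+\mathcal L$ iterations.*

*Proof. Part 1:* There are $O(nL)$ accepted steps, and $O(L)$ trials per step.

*Part 2:* By (2), an accepted pair satisfies $\|x-x(t)\|_{x(t)}\le n^{-30}$. By Lemma 2.2, a displacement of this size from the path changes a slack $s\ge n^{-28}/\beta$ by an amount

$$\lesssim n^{-30}\sqrt{n+\beta s}/\beta,\quad\text{which is less than } s/n. \tag{5}$$

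It changes the objective by $\lesssim n^{-30}R/\beta$. With Lemma 2.4, this gives the claimed gap once $t=t_1$.

Call $[t,t']$ *short* if $\ln(t'/t)\le\frac1{20}$ and $\int_t^{t'}V\,du/u\le\frac1{10}$. We show that a trial over a short interval is accepted. Let $x^\circ=x(t')$. By (5), $\bar s_i(x^\circ)/\bar s_i(x)\in[\frac78,\frac98]$ for all $i$. Hence

$$|s_i(x^\circ)-s_i|\le s_i/8\quad(i\in J),\qquad s_i(x^\circ)\ge\tfrac{21}{16\beta}\quad(i\notin J).$$

By (5) again, $\widetilde\Phi=\Phi$ within distance $n^{-30}$ of $x^\circ$ in the norm $\|\cdot\|_{x^\circ}$. In particular, $\nabla\widetilde\Phi(x^\circ)=t'v$.

The rows in $J$ have slack at most $2/\beta$ at $x(t)$. Lemmas 2.2 and 2.3 therefore give

$$|J|\le\nu,\qquad\beta^2\sum_{i\in J}a_ia_i^T\lesssim\nu\nabla^2B(x). \tag{6}$$

Integrating the bound $\|z\|_{x(u)}\le\sqrt2$ along the path with the help of (2), we get $\|x^\circ-x\|_x\le\frac18$. Thus $\|x^\circ-x\|_M^2\le\nu/32$. The $M$-ball about $x^\circ$ through $x$ is consequently contained in $\{x'\mid\|x'-x\|_x\le\frac12\}$. On that set,

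$$M\lesssim\nabla^2\widetilde\Phi\preceq4M .$$

The upper bound follows from (2) and $\psi_i''\le4s_i^{-2}$. For the lower bound, rows with $s_i\le1/(2\beta)$ have $\psi_i''\ge s_i^{-2}/4$, and (6) accounts for the other rows of $J$.

Each iteration therefore multiplies $\|x'-x^\circ\|_M$ by at most $1-\gamma$, with $\gamma\gtrsim1$. For suitable $p_0$, the final distance is at most $n^{-100}$. Since (6) and the bound on the slacks give $M\preceq n^{58}\nabla^2B(x')$, the trial is accepted.

Finally, divide $[t_0,t_1]$ into $O(L+\mathcal L)$ short intervals. Suppose that $t$ has logarithmic distance $d$ from the right end of its interval. Every trial with $h\le d$ would succeed. So would the smallest trial, because $V\le n$. The accepted $h$ is thus at least $\max\{d/2,1/(20n)\}$, and the interval is left after $O(L)$ accepted steps. ∎

## 3. PROBABILISTIC ANALYSIS OF THE CENTRAL PATH

### 3.1. A Transformation of Coordinates

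Fix $\tau\in[t_0/(2\sqrt n),\,8t_1/\sqrt n]$ and put

$$\bar y=\tau R/\sqrt n,\qquad\text{so that}\quad\beta\lesssim\bar y\le n^{28}\beta.$$

All estimates below are uniform in $\tau$. Let $g$ be a standard Gaussian vector independent of the rows. Set $v=g/\|g\|$, $t=\tau\|g\|$ and $x=x(t)$. We write $P_m,E_m$ for probability and expectation. We write $E_{m-1}$ when there are only $m-1$ rows, with $\beta,R,\nu,\tau$ unchanged.

The event $\Gamma=\{n/4\le\|g\|^2\le n+n^{3/5}\}$ fails with negligible probability. Let $F\ge0$ be a function of the instance and of $t$, and let $t_0\le t_2\le4t_1$. Since $\|g\|$ is independent of the instance,

$$E\int_{t_0}^{t_2}F\,\frac{dt}t\le2\int_{t_0/(2\sqrt n)}^{2t_2/\sqrt n}E_m[F;\ \Gamma,\ t\ge t_0]\,\frac{d\tau}\tau. \tag{7}$$

A *configuration* $\mathcal C$ is a point $x$ with $\|x\|<R$, together with a list of rows having positive slack at $x$. It determines $H$, $z$ and $g=\nabla\Phi(x)/\tau$. We will add and delete rows **while keeping $x$ fixed**, so that the objective changes. The subscript $-i$ refers to the configuration without row $i$. The subscript $+$ refers to the configuration with one additional row $a$.

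Let this additional row have slack $s>0$, and let $y=\max\{1/s-\beta,0\}$. Put

$$\eta=y/\tau,\qquad T=\exp(-\eta\,a^Tg-\eta^2/2),\qquad\kappa_a=a^TH^{-1}a.$$

Let $\ell=\kappa_a/(s^2+\kappa_a)$ if the row is near, and $\ell=0$ otherwise.

**LEMMA 3.1.** *For every measurable $F\ge0$, with $da$ the uniform distribution on the sphere,*

$$E_m\sum_{i=1}^mF(\mathcal C_{-i},a_i)=m\,E_{m-1}\int_{s>0}F(\mathcal C,a)\,\frac T{1-\ell}\,da .$$

*Proof.* Substitute $g=\nabla\Phi(x)/\tau$. The joint density of $x$ and the rows is

$$(2\pi\tau^2)^{-n/2}\exp\big(-\|\nabla\Phi(x)\|^2/(2\tau^2)\big)\det H$$

on the set of configurations. Adding a row multiplies the exponential by $T$ and the determinant by $1/(1-\ell)$. The rows are exchangeable, which gives the factor $m$. ∎

For $x\in\mathcal S$ we use the scaled quantities

$$\tilde a=\Sigma_x^{-1/2}a,\qquad\tilde z=\Sigma_x^{1/2}z,\qquad K=\Sigma_x^{1/2}H^{-1}\Sigma_x^{1/2},$$

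$$\zeta=\|\tilde z\|,\qquad\kappa=\operatorname{tr}K,\qquad\chi=\|K\|_F/\kappa\le1,$$

where $\|\cdot\|_F$ is the Frobenius norm. For an additional near row with $f=sy$, the Sherman–Morrison formula gives

$$K_+=K-\frac{K\tilde a\tilde a^TK}{s^2+\kappa_a},\qquad\tilde z_+=\tilde z+\frac{sf-a^Tz}{s^2+\kappa_a}K\tilde a, \tag{8}$$

$$\frac{a^Tz_+}s=\ell f+\rho,\qquad\text{where }\ \rho=(1-\ell)\frac{a^Tz}s=\frac{s\,a^Tz}{s^2+\kappa_a}. \tag{9}$$

For a near row $i$ of a configuration, $\ell_i$ and $\rho_i$ denote the values obtained by adding $a_i$ to $\mathcal C_{-i}$. Thus $\delta_i=\ell_if_i+\rho_i$.

### 3.2. Regular Configurations and a Lower Bound on the Slacks

Put $Y=\max\{32L^2R/r_0,\ 8n\beta/(Rt_0)\}$. Then $Y\lesssim1$ and $Y\bar y\ge4\beta$.

**DEFINITION 3.1.** Consider the following conditions on a configuration.

- The point $x$ lies in $\mathcal S$, and $N\le\nu$.
- All slacks are at least $1/(4Y\bar y)$.
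- We have $\|g\|^2\le n+\theta n^{3/5}$ and $\hat x^Tg\ge r_0\sqrt n/(2\theta R)$.

The configuration is *regular* if they hold with $\theta=1$, and *almost regular* if they hold with $\theta=2$.

A row with slack at least $1/(4Y\bar y)$ has $\eta\le\eta_{\max}:=4YR/\sqrt n\lesssim1$. Deleting it moves $g$ by the distance $\eta$. Hence deleting one row from a regular configuration leaves an almost regular one.

**LEMMA 3.2.** *Fix an almost regular configuration and $s\in[1/(4Y\bar y),2/\beta]$. Let $E_s$ denote the expectation over a new row with slack $s$, and let $b$ be the component of that row orthogonal to $x$.*

1. *We have $\zeta\lesssim1/\beta$, $\ 1/\bar y\lesssim\sqrt\kappa\lesssim1/\beta$ and $1/(1-\ell)\le n^{58}$.*
2. *We have $E_sT\le2\exp(-r_0y/(8R\bar y))$.*
3. *There is a number $D$ with $1\le D\lesssim1$, independent of $\tau$, $s$ and the configuration, with the following property. Call the row* typical *if*
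$$|b^Tg|\le D,\qquad|a^Tz|\le D\zeta,\qquad D^{-1}-D\sqrt\chi\le\sqrt{\kappa_a/\kappa}\le D.$$
*Then $E_s[1+T;\ a\text{ is not typical}]$ is negligible.*

*Proof. Part 1:* Lemma 2.2 and (4) give $\zeta\lesssim1/\beta$ and $K\lesssim I/(n\beta^2)$. Thus $\kappa$ and $\kappa_a$ are both $\lesssim\beta^{-2}$, which also bounds $1/(1-\ell)$. Further,

$$\operatorname{tr}K^{-1}\lesssim n^2\beta^2+Nn\bar y^2\lesssim n^2\bar y^2,$$

and $\kappa\ge n^2/\operatorname{tr}K^{-1}$.

*Part 2:* A uniform unit vector $u$ in dimension $n-1$ satisfies $Ee^{u^Tw}\le e^{\|w\|^2/(2(n-1))}$. Therefore

$$E_sT\le\exp\Big(-\eta\frac{1-s}{\|x\|}\hat x^Tg+\frac{\eta^2}2\Big(\frac{\|g\|^2}{n-1}-1\Big)\Big).$$

The first term in the exponent is at most $-r_0y/(8R\bar y)$. The second is $\lesssim n^{-2/5}$.

*Part 3:* The same calculation gives $E_sT^2\le\exp(4\eta_{\max}^2)$. Regard $b^Tg$, $a^Tz$ and $\sqrt{\kappa_a}=\|K^{1/2}\tilde a\|$ as functions of the vector $\omega$ of Lemma 2.2. Their Lipschitz constants are $\lesssim1$, $\lesssim\zeta$ and $\lesssim\sqrt{\chi\kappa}$, respectively. Since $E_s\tilde a\tilde a^T\asymp I$, their root mean squares are $\lesssim1$, $\asymp\zeta$ and $\asymp\sqrt\kappa$.

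By concentration on the sphere [21, Theorem 5.1.4], we can choose $D\lesssim1$ so that the row fails to be typical with probability at most $\exp(-4\eta_{\max}^2-2L^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

**LEMMA 3.3.** *Outside an event of negligible probability, $s_i(x(t))\ge n/(2YRt)$ for all $i$ and all $t\in[t_0,4t_1]$.*

*Proof.* Work on $\mathcal E$ and put $Z(t)=n/(Rt\min_i\bar s_i(x(t)))$. Then $Z(t_0)<Y$. By Lemma 2.4, $\ln Z$ is $(n+1)$-Lipschitz in $\ln t$. If $Z$ ever exceeds $2Y$, it must therefore spend logarithmic time at least $1/(2n)$ in $[Y,2Y]$.

By (7) and Markov's inequality, it suffices to show that

$$P_m(\mathcal E,\ \Gamma,\ t\ge t_0,\ Y\le Z\le2Y)$$

is negligible. On this event the configuration is regular. Moreover, some row has $s\le2/(Y\bar y)\le1/(2\beta)$, and hence $y\ge Y\bar y/4$. Apply Lemma 3.1 to count such rows. By Lemmas 2.1 and 3.2, the probability is at most $Cn\cdot n^{58}\cdot2e^{-L^2}$. ∎

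### 3.3. The Average Length of the Path

For a configuration with $x\in\mathcal S$ define

$$k=n\beta\sqrt\kappa,\qquad\xi=\frac\zeta{\sqrt\kappa},\qquad W=\chi^2+\frac1{1+k}.$$

Informally, rows with slack of order $\sqrt\kappa$ are not yet recognizable as active or inactive. There are about $k$ of them, and their relative speed is about $\xi$. In (3) they contribute about $k\xi^2$, while the competing terms have size about $k(1+\xi)$. This forces $\xi\lesssim1$. The weight $W$ lets us carry out this comparison without proving that $\kappa$ is concentrated.

**LEMMA 3.4.** *Adding any row gives $(1-\ell)^2W\le W_+\le8W$. If $\chi\le\frac12$, then also $\kappa/2\le\kappa_+\le\kappa$.*

*Proof.* By (8), $(1-\ell)K\preceq K_+\preceq K$. Hence $\chi_+\ge(1-\ell)\chi$ and $k_+\le k$, which proves the lower bound.

If $\chi\ge\frac12$, then $W_+\le2\le8W$. If $\chi\le\frac12$, then $\kappa-\kappa_+\le\|K\|\le\kappa/2$. Consequently $\chi_+\le2\chi$ and $k_+\ge k/\sqrt2$, so $W_+\le4W$. ∎

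**THEOREM 3.1.** *Under the uni-RSM with $n\ge n_0(\varepsilon)$ and $m\ge(2+\varepsilon)n$, we have $E[\mathcal L;\mathcal E]\lesssim1$.*

*Proof.* We apply (7) with $t_2=t_1$, so let $\tau\le2t_1/\sqrt n$. On $\Gamma$ we then have $t\le4t_1$. Let $\mathcal G$ be the event that

- $\mathcal E$ holds and the configuration is regular, and
- each row $i$ with $s_i\le2/\beta$ is typical for $\mathcal C_{-i}$.

By Lemmas 2.4 and 3.3, the first condition fails on $\{x\in\mathcal S\}$ only with negligible probability. Lemmas 3.1 and 3.2 then give the same for the second. Hence

$$P_m(x\in\mathcal S,\ \mathcal G\text{ fails})\quad\text{is negligible.} \tag{10}$$

Since $V\le n$ on $\mathcal E$, it remains to prove $E_m[V;\mathcal G]\lesssim1$.

*Part 1: The beginning of the path.* On $\mathcal G$, a row with slack in $[1/\beta,2/\beta]$ has $|a_i^Tz|/s_i\le\beta D\zeta\lesssim1$. With (9) we get

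$$V\lesssim1+\max_{i\text{ near}}|\rho_i|. \tag{11}$$

Also $|\rho_i|\le D\zeta_{-i}/s_i\lesssim\bar y/\beta$.

For a typical row added to an almost regular configuration,

$$|\ln T|\le\eta(2\sqrt n/r_0+D)+\eta^2/2,\qquad\eta=\frac y{\bar y}\cdot\frac R{\sqrt n}.$$

So there is $D_1$ with $1\le D_1\lesssim1$ such that $T\ge1/e$ whenever $y\le\bar y/D_1$. By (11), the claim is already proved unless

$$\bar y\ge\beta\max\{2D_1,\ 24L^2R^2/r_0^2\}. \tag{12}$$

We assume (12) from now on.

*Part 2: The density of small slacks is large.* In a regular configuration,

$$n\bar y\,\frac{r_0^2}{2R^2}\le\tau x^Tg=x^T\nabla\Phi\le6\nu\beta+4NY\bar y.$$

With (12) this gives $N\gtrsim n$.

Let $p\le\frac12$ be the probability that a fresh row has slack below $1/\beta$ at $x$. We compare $N$ with $mp$ by a counting argument in the manner of [5, 6]. Fix $g$. A set of rows is exactly the set of near rows if and only if, at the minimizer computed from that set alone, its members have slack below $1/\beta$ and no other row does.

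Let $A_j$ be the event that $j$ random rows are all near at their own minimizer, and let $p_j$ be the value of $p$ there. Since $2^j\binom mj\le\binom{2m}j$,

$$E[2^N(1-p)^m]=\sum_{j\le m}2^j\binom mjE[(1-p_j)^{2m-j};A_j]\le\sum_{j\le 2m}\binom{2m}jE[(1-p_j)^{2m-j};A_j]=1.$$

The last sum is the total probability in a problem with $2m$ rows. As $(1-p)^m\ge2^{-2mp}$, we obtain $P_m(N>2mp+L^2)\le2^{-L^2}$.

By Lemma 2.1, there is thus a number $D_2\lesssim1$ such that, apart from negligible probability, $\mathcal G$ implies

$$x\in\mathcal S':=\{x\in\mathcal S\mid\lambda_x(0)\ge n\beta/D_2\}.$$

We abbreviate

$$[F]=E_m[F;\ \mathcal G,\ x\in\mathcal S'],\qquad\langle F\rangle=E_{m-1}[F;\ \text{almost regular},\ x\in\mathcal S'].$$

Our task is now $[V]\lesssim1$. All sums below run over the near rows.

*Part 3: Upper estimates.* Deleting a row with $a_i^Tx\le0$ changes none of $W,k,\xi$. Such a row has $T=1$ and $\ell=0$, and on $\mathcal E$ there are at least $cm$ of them. Lemma 3.1 gives

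$$[Wk\xi]\lesssim\langle Wk\xi\rangle. \tag{13}$$

For a typical near row we have

$$\frac{|\rho|}{1-\ell}\le\frac{D\zeta}s,\qquad\ell\le\frac{D^2\kappa}{s^2+D^2\kappa}.$$

Over $1/(4Y\bar y)\le s\le1/\beta$, these bounds have integrals $\lesssim\zeta$ and $\lesssim\sqrt\kappa$. We also have $\lambda_x\le Cn\beta$, $E_sT\le2$ and $n\beta\zeta=k\xi$. Lemma 3.1 therefore yields

$$\Big[\sum W_{-i}|\rho_i|\Big]\lesssim\langle Wk\xi\rangle,\qquad\Big[\sum W_{-i}\,\ell_i(1-\ell_i)\Big]\lesssim\langle Wk\rangle. \tag{14}$$

*Part 4: Lower estimates.* Take an almost regular configuration with $x\in\mathcal S'$, and set

$$\sigma=\min\Big\{\frac1{2\beta},\ \sqrt\kappa+\frac{D_1}{\bar y}\Big\}.$$

Lemma 3.2 gives $\sigma\asymp\sqrt\kappa$, and (12) gives $\sigma\ge D_1/\bar y$. In Lemma 3.1 we keep only the typical rows with $\sigma<s<2\sigma$. They are near and satisfy $T\ge1/e$ and $1-\ell\gtrsim1$. In addition, $\int_\sigma^{2\sigma}\lambda_x\,ds\gtrsim k$.

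Since $E_s\tilde a\tilde a^T\asymp I$ and $\|\tilde a\|^2\lesssim n$, discarding the rows that are not typical still leaves

$$E_s[\|K\tilde a\|^2;\text{typical}]\gtrsim\chi^2\kappa^2,\qquad E_s[(a^Tz)^2;\text{typical}]\gtrsim\zeta^2. \tag{15}$$

Every configuration with $x\in\mathcal S$ satisfies $\sum s_i^{-2}\tilde a_i\tilde a_i^T\preceq K^{-1}$, and hence

$$\sum\frac{\|K\tilde a_i\|^2}{s_i^2\kappa}\le1.$$

For the rows we have kept, $K_+\tilde a=(1-\ell)K\tilde a$, so the corresponding summand is $\gtrsim\|K\tilde a\|^2/\kappa^2$. Lemma 3.1 and (15) give $\langle k\chi^2\rangle\lesssim1$. Thus

$$\langle Wk\rangle\lesssim1. \tag{16}$$

For the same rows, Lemma 3.4 gives $W_+\rho^2\gtrsim W(a^Tz)^2/\kappa$. Hence

$$\langle Wk\xi^2\rangle\lesssim E_m\Big[W\sum\rho_i^2;\ x\in\mathcal S',\ N\le\nu+1\Big]\le\Big[W\sum\rho_i^2\Big]+1. \tag{17}$$

The last step uses (10), together with the bound $W\sum\rho_i^2\le C\nu$ that follows from (4).

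*Part 5: Comparison.* Substituting $\delta_i=\ell_if_i+\rho_i$, we find

$$\delta_i^2-f_i\delta_i=\rho_i^2+(2\ell_i-1)f_i\rho_i-\ell_i(1-\ell_i)f_i^2.$$

By Lemma 2.2, $|\nu\nabla B^Tz|\le6\nu\beta\zeta\lesssim k\xi$. Equation (3) therefore implies

$$\sum\rho_i^2\lesssim k\xi+\sum|\rho_i|+\sum\ell_i(1-\ell_i).$$

Multiply by $W$ and use $W\le8W_{-i}$. From (13), (14), (16), (17) and the Cauchy–Schwarz inequality we obtain

$$\langle Wk\xi^2\rangle\lesssim1+\langle Wk\xi\rangle\le1+\langle Wk\rangle^{1/2}\langle Wk\xi^2\rangle^{1/2}.$$

All terms are finite by Lemma 3.2. With (16) we conclude

$$\langle Wk\xi\rangle\lesssim1. \tag{18}$$

*Part 6: The fastest slack.* Work on $\mathcal G$ and consider a near row $i$. If $W_{-i}\ge(2D)^{-8}$, then $|\rho_i|\lesssim W_{-i}|\rho_i|$.

Suppose instead that $W_{-i}<(2D)^{-8}$. In the next few lines, plain symbols refer to $\mathcal C_{-i}$ and the subscript $+$ to the full configuration. We have $\sqrt\chi\le1/(4D^2)$. Since the row is typical, $\sqrt{\kappa_a}\ge\sqrt\kappa/(2D)$. By (9),

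$$|\rho_i|\le\frac{|a^Tz|}{2\sqrt{\kappa_a}}\le D^2\xi .$$

From (8) and $\|K\tilde a\|^2\le\chi\kappa\kappa_a$ we get

$$\|\tilde z_+-\tilde z\|\le\sqrt{\chi\kappa\kappa_a}\Big(\frac1{2\sqrt{\kappa_a}}+\frac{D\zeta}{\kappa_a}\Big)\le\frac{\sqrt\kappa+\zeta}2.$$

Since $\kappa_+\le\kappa$, this gives $\xi\le2\xi_++1$. Lemma 3.4 also gives $k_+\ge k/\sqrt2\ge1$, so $W_+k_+\ge\frac12$. Altogether, $|\rho_i|\lesssim1+W_+k_+\xi_+$.

Return to the notation for the full configuration. Combining the two cases with (11), (13), (14) and (18), we get

$$[V]\lesssim1+\Big[\sum W_{-i}|\rho_i|\Big]+[Wk\xi]\lesssim1.\qquad ∎$$

## 4. A TERMINATION PROCEDURE AND THE AVERAGE NUMBER OF ITERATIONS

### 4.1. Rounding to the Optimal Vertex

From here on, all $n\ge3$ are admitted. We use the rounding rule studied by Spielman and Teng [19], which counts as one iteration.

**ALGORITHM 2 (PROCEDURE ROUNDING).**

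1. Given $x\in X$, let $A_*$ be the matrix of the $n$ rows with the smallest slacks.
2. Solve $A_*\bar x=(1,\dots,1)^T$ and $A_*^Tw=v$.
3. If $\bar x\in X$ and $w\ge0$, return $\bar x$. Otherwise report failure.

A returned point is optimal by duality. We need a guarantee for success on the scale $1/\mu$, with no further loss in $m$.

**LEMMA 4.1.** *Let $u\ge2$. With probability at least $1-Cn^3/u-Ce^{-cm}$, problem (P) has an optimum with $\|x^*\|^2-1\le Cnu/\mu$, and* PROCEDURE ROUNDING *succeeds at every feasible point of gap at most $c/(n^2u^4\mu)$.*

*Proof.* We may assume $u\ge Cn^3$. We first exclude three unfavourable events.

*The norm of the optimum.* Choose $r$ with $Q(1/r)=\min\{nu/m,\frac12-\frac\varepsilon{12}\}$. Then $r\le C\sqrt n$. By (F2), an optimum with $\|x^*\|\le r$ exists except with probability $C/u+Ce^{-cm}$. By (1),

$$1-r^{-2}\le S:=(Cn^{3/2}u/m)^{2/(n-1)},\qquad1/\mu\le S\le Cu/\mu.$$

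Hence $q:=\|x^*\|^2-1\le Cnu/\mu$.

*The inactive slacks.* Put $s_*=1/(nu^2\mu)$. If row $j$ is inactive, then $x^*$ is also the optimum without that row. The latter optimum is independent of $a_j$. At a point of norm in $[1,r]$, the density of a slack on $[0,s_*]$ is at most

$$c_n(S+2s_*)^{(n-3)/2}\le Cn^2u\mu/m.$$

Summing over $j$, all inactive slacks exceed $s_*$ except with additional probability $Cn/u$.

*The normal cone.* Put $\delta_*=1/(u\sqrt\mu)$. Suppose that $X$ is bounded and that $v$ is within distance $\delta_*$ of a facet hyperplane of the normal cone at $x^*$. Move from $v$ along a great circle in a uniformly random direction. With probability at least $c$, this direction has a component of at least $c/\sqrt n$ along the outer normal of that facet. An arc of length $C\sqrt n\delta_*$ then leaves the cone.

The great circle is uniform and independent of $X$, and $v$ is uniform on it. By (F3), the optimal vertex changes on such an arc with probability at most $C\sqrt n\delta_*\cdot n^2\sqrt\mu$. Thus the cone contains the ball of radius $\delta_*$ about $v$, except with probability $Cn^{5/2}/u+Ce^{-cm}$.

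*Conclusion.* Let $x\in X$ have gap $\gamma$. The last property gives $\|x-x^*\|\le\gamma/\delta_*$. Write $s_j^*=s_j(x^*)$. Since $v\in X$, we have $v^Tx^*\ge1$ and so $\|x^*-v\|^2\le q$. Also $\|a_j-x^*\|^2=q+2s_j^*$. Therefore

$$|s_j(x)-s_j^*|\le\gamma+\|a_j-v\|\frac\gamma{\delta_*}\le C\gamma\Big(\sqrt n\,u^{3/2}+u\sqrt{\mu s_j^*}\Big)\le\frac{s_*+s_j^*}8,$$

provided $\gamma\le c/(n^2u^4\mu)$. The rows active at $x^*$ then have slack at most $s_*/8$ at $x$. All others have slack at least $3s_*/4$. So the procedure selects the optimal basis. ∎

### 4.2. The Complete Algorithm

An unconditional average must include the instances on which the barrier method fails. For these we use the ellipsoid method [10]. At an infeasible centre it cuts with a violated constraint, and at a feasible centre it cuts with the objective. Each step is one iteration and multiplies the volume by at most $e^{-1/(2n+2)}$. The starting ellipsoids are

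$$\mathcal B_u=\{x\mid\mu^2(v^Tx-1)^2+\mu\|x-(v^Tx)v\|^2\le(Cnu)^2\}.$$

**ALGORITHM 3.** Stop as soon as (P) is solved.

1. If $n\ge n_0(\varepsilon)$, run the BARRIER METHOD and apply PROCEDURE ROUNDING to its output, if any.
2. For $u=2,4,\dots,2^m$, perform $\lceil Cn^2\ln(nu)\rceil$ ellipsoid steps starting from $\mathcal B_u$. Apply PROCEDURE ROUNDING to the best feasible centre, if any.
3. Solve (P) by a randomized subexponential method [13, 17].

The methods in line 3 find an optimum or establish unboundedness. On every input they need $m^{O(1)}e^{O(\sqrt{n\ln m})}$ operations in expectation. We charge each of these operations as a full iteration.

**LEMMA 4.2.** *On the event of Lemma 4.1, the round of line 2 with parameter $u$ finds the optimum.*

*Proof.* For $C$ large, $\mathcal B_u$ contains $x^*$ and the cap $\{\|x\|\le1,\ v^Tx\ge1-1/\mu\}\subseteq X$. All points of this cap have gap at most $Cnu/\mu$. In the norm defining $\mathcal B_u$, the cap contains the ball of radius $\frac14$ about $(1-\frac1{2\mu})v$.

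Shrink the cap towards $x^*$ by the factor $c/(n^3u^5)$. We obtain a subset of $X\cap\mathcal B_u$ with relative volume at least $(c/(n^4u^6))^n$. Its points satisfy the gap condition of Lemma 4.1. After $Cn^2\ln(nu)$ steps, one of these points must have been cut off. Only an objective cut can do this, so a feasible centre at least as good has been found. ∎

### 4.3. The Average Number of Iterations

**THEOREM 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1]$, $n\ge3$ and $m\ge(2+\varepsilon)n$. Under the uni-RSM,* ALGORITHM 3 *finds an optimal vertex of (P) or establishes unboundedness, and its average number of iterations is at most*

$$C(\ln n)^{C_0},$$

*where $C$ depends only on $\varepsilon$. For $n\ge n_0(\varepsilon)$, line 1 alone succeeds with probability at least $1-Cn^{-3}$. Lines 2 and 3 contribute at most $C$ to the average.*

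*Proof.* Let $n\ge n_0$. Lemmas 2.3 and 3.3 show that the assumptions of Theorem 2.1, part 2, fail only with negligible probability. By Theorem 3.1 and both parts of Theorem 2.1, line 1 takes $\lesssim1$ iterations on average.

Under those assumptions, the barrier method returns a point of gap $\lesssim n^{-27}/\beta\le n^{-27}/\mu$. Lemma 4.1 with $u=n^6$ shows that line 1 fails with probability at most $Cn^{-3}$. For $n<n_0$ this bound is trivial after enlarging $C$.

By Lemma 4.2, the round with $u=2^j$ is reached with probability at most $C\min\{n^{-3},n^32^{-j}\}+Ce^{-cm}$. The average effort of line 2 is therefore at most

$$C\sum_{j=1}^mn^2(j+L)\big(\min\{n^{-3},n^32^{-j}\}+e^{-cm}\big)\le\frac{CL^2}n+Cm^4e^{-cm}\le C.$$

Line 3 is reached with probability at most $Ce^{-cm}$. Since $n\le m$, its contribution is at most $Ce^{-cm}m^{O(1)}e^{O(\sqrt{m\ln m})}\le C$. ∎

## 5. CONCLUDING REMARKS

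Two separate effects produce the bound. Truncating the barrier at slack $1/\beta$ leaves at most $n\ln^2n$ relevant rows and a logarithmic parameter range of length $O(\ln n)$. This removes $m$. Theorem 3.1 then replaces the speed bound $\sqrt{2\nu}$ from (4) by a polylogarithmic average. This removes the factor $\sqrt n$. No independence between iterations is assumed, because all random quantities are functions of the original data.

The result has limits. It concerns the truncated barrier, and we make no claim for the classical central path or for the algorithms of [11]. The exponent $C_0$ and the threshold $n_0$ are large, and we have not tried to reduce them. Other radial distributions are not treated.

The range $m<(2+\varepsilon)n$ is not covered either, although the conditional phase-II estimate of [11] applies there. By (F1), applied to $a_1,\dots,a_m,-v$, problem (P) is unbounded with probability tending to one when $m\le(2-\varepsilon)n$ and $n\to\infty$. The main remaining case is thus the transition at $m\approx2n$, where our bound $R\le C\sqrt n$ is no longer available.
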